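\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Deg}{Deg}
\newcommand{\Hi}{\mathcal{H}}
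\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the near-optimality of the dyadic graph\\ for graph-based splitting methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the choice of the graph in graph-based splitting methods for the sum of $n$ maximally monotone operators. We show that one explicit graph with fewer than $2n$ edges, the dyadic graph, is nearly the best choice for each individual problem. On every problem that has a solution, the error-bound constant of the dyadic algorithm is at most $O(\log n)$ times that of any algorithm defined by a graph with nonnegative weights and a subgraph, provided that the operators are taken in the same order and the stepsize is suitably rescaled. For subspaces of a Euclidean space, no parameter has to be tuned, and the gap between its linear rate and one is within a factor $O(\log^2 n)$ of the best one-step contraction gap in this family. No fixed graph improves the order of these two factors. For the complete, sequential, ring and star graphs, they are at least of order $\sqrt n$ and $n$, respectively. The proofs compare every graph with the quadratic variation of a finite sequence.
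\end{abstract}

\section{Introduction}

Let $\Hi$ be a real Hilbert space and let $A_1,\ldots,A_n:\Hi\rightrightarrows\Hi$ be maximally monotone, with $n\geq2$. We consider the inclusion
\begin{equation}\label{problem}
\text{Find }x\in\Hi\text{ such that }0\in A_1(x)+\cdots+A_n(x),
\end{equation}
which we always assume to have a solution. It covers the minimization of a sum of convex functions under a constraint qualification and, when the $A_i$ are normal cones, the convex feasibility problem.

For $n=2$, the standard method is the Douglas--Rachford algorithm \cite{LM79}, whose linear rate on two subspaces is the cosine of their Friedrichs angle \cite{cosineDR}. Extensions that evaluate each resolvent once per iteration and store only $n-1$ vectors were found by Ryu \cite{ryu} for $n=3$, and by Campoy \cite{campoy} and Malitsky and Tam \cite{MT} for all $n$. Bredies, Chenchene and Naldi \cite{BCN} then showed that every connected graph $G$ on $n$ ordered nodes, together with a connected spanning subgraph $G'$, defines such a method. Weighted and matrix versions appear in \cite{tam,BB}, and forward steps were added in \cite{graphfb}.

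One therefore has to choose a relaxation parameter $\theta$ and a pair of graphs. Arag\'on-Artacho and L\'opez-Pastor \cite{AL} settled the first choice for subspaces when $G=G'$: the fixed-point map $\T$ is then \emph{iso-averaged}, meaning that $2\T-\Id$ is an isometry, and this makes $\theta=1$ optimal. In their introduction they also ask which graphs perform best. The available evidence on this second choice is mostly computational. The experiments in \cite{BCN} point to the algebraic connectivity of the graph. Bassett and Barkley \cite{BB} design methods by semidefinite programming and compute worst-case contraction factors over classes of operators. The complete graph was the fastest on the larger instances of the subspace experiments in \cite{numerical}, and also in the ADMM experiments of \cite{admm}. Since the best graph depends on the operators, it is not clear that any single graph can be recommended for all problems.

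Our aim is to show that such a graph exists, up to a logarithmic loss that cannot be avoided. We compare methods problem by problem, through the \emph{condition number} (or error-bound constant) $\kappa(\T)\in[1,\infty]$. This is the infimum of all $\kappa\geq1$ such that
\begin{equation}\label{EB}
\dist(\bv,\Fix\T)\leq\kappa\norm{\bv-\T\bv}\quad\text{for all }\bv.
\end{equation}
Such bounds are the usual route to linear convergence (see, e.g., \cite{BNP}). Indeed, if $\T$ is firmly nonexpansive, each iteration reduces the distance to $\Fix\T$ at least by the factor $(1-\kappa(\T)^{-2})^{1/2}$, and for iso-averaged maps on Euclidean spaces this is exactly the optimal linear rate. We obtain the following results, in which all methods evaluate the resolvents in the same, arbitrary, order.
\begin{itemize}
\item We introduce the \emph{dyadic graph}, an unweighted graph with fewer than $2n$ edges that depends only on $n$. For any problem \eqref{problem} and any method defined by a graph with nonnegative weights and a subgraph, the dyadic algorithm with a suitably rescaled stepsize has a condition number at most $O(\log n)$ times as large. The same holds for local error bounds (Theorem~\ref{thm:main}). With Halpern's anchoring, the global bound becomes a comparison of iteration counts (Corollary~\ref{cor:iterations}).
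\item For subspaces of a Euclidean space, we define a number $s$ that extends the sine of the Friedrichs angle. No method in the family has a one-step contraction factor $q$ with $1-q^2>9s^2$, whereas the unrelaxed dyadic algorithm satisfies $1-q^2\geq s^2/(9\log_2n)^2$ (Theorem~\ref{thm:subspaces}).
\item We prove that every fixed graph loses a factor of order $\log n$ in the condition number, and $\log^2n$ in $1-q^2$, on some problem in the plane (Theorem~\ref{thm:sharp}). For the six algorithms tested in \cite{numerical}, including the complete one, the losses are at least of order $\sqrt n$ and $n$ (Example~\ref{ex:classical}).
\end{itemize}
To our knowledge, no problem-by-problem comparison of this kind was known. Several of our tools are classical. The dyadic decompositions come from the Rademacher--Menshov inequality, whose variational form appears in \cite{lewko}, and from Young's estimate for Stieltjes sums \cite{young}. The lower bound uses the Hilbert matrix argument for the triangular truncation \cite{KP}, which is also the source of the logarithms in worst-case estimates for successive overrelaxation \cite{oswald}.

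Section~\ref{sec:variation} contains the inequalities that relate graphs to the quadratic variation. We apply them to subspaces in Section~\ref{sec:subspaces} and to general monotone inclusions in Section~\ref{sec:monotone}. In Section~\ref{sec:sharp} we show that the logarithm is necessary and present some examples.

\section{Quadratic variation and the dyadic graph}\label{sec:variation}

Real matrices act on tuples of vectors of $\Hi$ through the Kronecker product with $\Id$. Thus, for $\varphi\in\R^n$, $z\in\Hi$ and $\bx\in\Hi^n$, we have $\varphi z=(\varphi_iz)_i$ and $\varphi^T\bx=\sum_i\varphi_ix_i$. We write $\one=(1,\ldots,1)$, $\varphi\odot\bx=(\varphi_ix_i)_i$ and $\norm{\bx}_\infty=\max_i\norm{x_i}$, and $e_1,\ldots,e_n$ is the canonical basis of $\R^n$. Throughout the paper,
\[m:=\lfloor\log_2n\rfloor.\]

For $\bx,\ba\in\Hi^n$, the \emph{quadratic variation} of $\bx$ and that of the partial sums of $\ba$ are
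\[
V(\bx):=\max_{i_0<\cdots<i_p}\Big(\sum_{t=1}^p\norm{x_{i_t}-x_{i_{t-1}}}^2\Big)^{1/2},\qquad
\Sigma(\ba):=\max_{I_1,\ldots,I_p}\Big(\sum_{t=1}^p\Big\lVert\sum_{i\in I_t}a_i\Big\rVert^2\Big)^{1/2},
\]
where $p$ is arbitrary and $I_1,\ldots,I_p$ are pairwise disjoint intervals of $\{1,\ldots,n\}$. We use the same notation for real sequences. Clearly, $\Sigma$ is a norm, and $V$ is a seminorm that vanishes on constant tuples and satisfies $\norm{x_i-x_j}\leq V(\bx)$. Minkowski's inequality gives the product rule
\begin{equation}\label{product}
V(\varphi\odot\bx)\leq V(\varphi)\norm{\bx}_\infty+\norm{\varphi}_\infty V(\bx),
\end{equation}
and the analogous rule for the real sequence $(\ip{u_i}{x_i})_i$.

\begin{lemma}\label{lem:dual}
Let $\alpha,\beta\geq0$. If $\ip{\bu}{\ba}\leq\alpha V(\bu)+\beta\norm{\bu}_\infty$ for all $\bu\in\Hi^n$, then $\Sigma(\ba)\leq2\alpha+\beta$.
\end{lemma}

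\begin{proof}
Take disjoint intervals $I_t$ and vectors $z_t$ with $\sum_t\norm{z_t}^2\leq1$. Let $\bu$ be equal to $z_t$ on $I_t$ and to zero elsewhere, so that $\norm{\bu}_\infty\leq1$. An increasing sequence of indices enters and leaves each $I_t$ at most once, and $\norm{u_i-u_j}^2\leq2\norm{u_i}^2+2\norm{u_j}^2$. Hence $V(\bu)\leq2$ and $\sum_t\ip{z_t}{\sum_{i\in I_t}a_i}\leq2\alpha+\beta$. It remains to maximize over the $z_t$.
\end{proof}

By a \emph{graph} $G$ we mean a family of weights $w_{ij}\geq0$, $1\leq i<j\leq n$, such that the edges $(i,j)$ with $w_{ij}>0$ connect the nodes $1,\ldots,n$. The algorithmic graphs of \cite{AL} are those with weights in $\{0,1\}$, which we call \emph{unweighted}. We need the following objects.
\begin{itemize}
\item The matrix $\Adj(G)$ is strictly upper triangular with entries $w_{ij}$. The matrix $\Deg(G)$ is diagonal with entries $d_i:=\sum_{j>i}w_{ij}+\sum_{j<i}w_{ji}$.
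\item The \emph{Laplacian} is $\Lap(G):=\Deg(G)-\Adj(G)-\Adj(G)^T$. It defines the seminorm
\[|\bx|_G^2:=\ip{\bx}{\Lap(G)\bx}=\sum_{i<j}w_{ij}\norm{x_i-x_j}^2.\]
\item The \emph{degree imbalance} $\delta\in\R^n$ is given by $\delta_i:=\sum_{j>i}w_{ij}-\sum_{j<i}w_{ji}$. Equivalently, $\delta^T\bx=\sum_{i<j}w_{ij}(x_i-x_j)$, so $\delta^T\one=0$. We set
\[\mu:=\max\{\delta^T\varphi\mid\varphi\in\R^n,\ V(\varphi)\leq1\}.\]
\item The \emph{cuts} are $c_k:=\sum_{i\leq k<j}w_{ij}=\delta_1+\cdots+\delta_k$, and the \emph{width} is $W:=\max_kc_k>0$.
\end{itemize}
Finally, the lower triangular matrix $B:=\Deg(G)-2\Adj(G)^T$ satisfies
\begin{equation}\label{Bprop}
\ip{\bx}{B\bx}=|\bx|_G^2,\qquad B\one=\delta,\qquad B^T\one=-\delta.
\end{equation}

Our first observation is that the quadratic variation dominates all graphs at once.

\begin{proposition}\label{prop:any}
For every graph $G$ and every $\bx\in\Hi^n$, the following hold:
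\begin{enumerate}
\item $|\bx|_G\leq\sqrt W\,V(\bx)$.
\item $W\leq\mu$ and $\norm{\delta^T\bx}\leq\mu V(\bx)$.
\item $\Sigma(B\bx)\leq\mu\big(6\norm{\bx}_\infty+7V(\bx)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For each $k<n$, add $W-c_k$ to the weight of $(k,k+1)$. This does not decrease $|\bx|_G$ and makes $c_1=\cdots=c_{n-1}=W$, so the imbalance becomes $W(e_1-e_n)$. The new weights form a flow of value $W$ from $1$ to $n$ in an acyclic graph. They are therefore a nonnegative combination of increasing paths from $1$ to $n$, with coefficients adding up to $W$. Along each path, the sum of the squared increments of $\bx$ is at most $V(\bx)^2$.

(ii) The choice $\varphi=e_1+\cdots+e_k$ gives $c_k\leq\mu$. For the second inequality, apply the definition of $\mu$ to $\varphi_i=\ip{z}{x_i}$ with $\norm z\leq1$, for which $V(\varphi)\leq V(\bx)$.

(iii) Let $y_k:=\sum_{i\leq k<j}w_{ij}x_i$ for $0\leq k\leq n$, and let $g_k:=y_k-y_{k-1}$. Since $g_k=\sum_{j>k}w_{kj}x_k-\sum_{i<k}w_{ik}x_i$, we have
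\begin{equation}\label{Bsplit}
B\bx=2\bg-\delta\odot\bx.
\end{equation}
By the product rule, $\ip{\bu}{\delta\odot\bx}\leq\mu\big(V(\bu)\norm{\bx}_\infty+\norm{\bu}_\infty V(\bx)\big)$. Thus, Lemma~\ref{lem:dual} yields $\Sigma(\delta\odot\bx)\leq\mu(2\norm{\bx}_\infty+V(\bx))$. The same lemma gives $\Sigma(\delta)\leq2\mu$.

To bound $\Sigma(\bg)$, consider an interval $I$ with last element $l$. Denote by $I^+$ the set of edges $(i,j)$ with $i\in I$ and $j\notin I$, and by $I^-$ the set of those with $i\notin I$ and $j\in I$. Each of these sets has total weight at most $W$, and
\begin{align*}
\sum_{k\in I}g_k&=\sum_{I^+}w_{ij}x_i-\sum_{I^-}w_{ij}x_i\\
&=\Big(\sum_{k\in I}\delta_k\Big)x_l+\sum_{I^+}w_{ij}(x_i-x_l)-\sum_{I^-}w_{ij}(x_j-x_l)+\sum_{I^-}w_{ij}(x_j-x_i).
\end{align*}
The norm of this vector is at most
\[
\Big|\sum_{k\in I}\delta_k\Big|\norm{\bx}_\infty+2W\max_{i,j\in I}\norm{x_i-x_j}+\sqrt W\Big(\sum_{I^-}w_{ij}\norm{x_j-x_i}^2\Big)^{1/2}.
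\]
Disjoint intervals have disjoint sets $I^-$. Hence, by Minkowski's inequality, (i) and (ii),
\[
\Sigma(\bg)\leq\Sigma(\delta)\norm{\bx}_\infty+2WV(\bx)+\sqrt W|\bx|_G\leq\mu\big(2\norm{\bx}_\infty+3V(\bx)\big).
\]
The claim now follows from \eqref{Bsplit}.
\end{proof}

We next construct a graph that, up to logarithms, dominates the quadratic variation.

\begin{definition}
For $0\leq r\leq m$, let $N_r$ be the set of multiples of $2^r$ in $\{1,\ldots,n\}$, and let $\ell_r:=\max N_r$. For $r<m$, let $D_r$ be the ring on $N_r$, whose edges are the pairs of consecutive elements of $N_r$ and the pair $(2^r,\ell_r)$. If $|N_r|=2$, this is a single edge. The \emph{dyadic graph} is the unweighted graph $D:=D_0\cup\cdots\cup D_{m-1}$.
\end{definition}

Note that $N_m=\{2^m\}$. Every edge of $D_r$ has an endpoint outside $N_{r+1}$, so the rings have no edge in common. If $|\bx|_r^2$ denotes the sum of $\norm{x_i-x_j}^2$ over the edges of $D_r$, then
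\begin{equation}\label{levels}
|\bx|_D^2=\sum_{r<m}|\bx|_r^2\qquad\text{and}\qquad\sum_{r<m}|\bx|_r\leq\sqrt m\,|\bx|_D.
\end{equation}
The number of edges of $D$ is at most $\sum_{r<m}n/2^r<2n$.

\begin{example}[Small dyadic graphs]
For $n=2$ the graph $D$ is one edge, and for $n=3$ it is the complete graph. For $n=8$ it consists of the ring through $1,\ldots,8$, the edges $(2,4)$, $(4,6)$, $(6,8)$, $(2,8)$, and the edge $(4,8)$. This is a triangulation of the octagon.
\end{example}

\begin{proposition}\label{prop:dyadic}
Let $\delta$ and $B$ be those of the dyadic graph, and let $\bx,\bu,\ba\in\Hi^n$. Then:
\begin{enumerate}
\item $V(\bx)\leq\sqrt{2m}\,|\bx|_D$ and $\norm{\delta^T\bx}\leq2\sqrt m\,|\bx|_D$.
\item If $u_{2^m}=0$, then $\ip{\bu}{\ba}\leq\sqrt m\,|\bu|_D\,\Sigma(\ba)$ and $\norm{\bu}_\infty\leq\sqrt m\,|\bu|_D$.
\item $\ip{\bu}{B\bx}\leq3m|\bu|_D|\bx|_D+2\sqrt m\big(\norm{\bu}_\infty|\bx|_D+\norm{\bx}_\infty|\bu|_D\big)$.
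\end{enumerate}
\end{proposition}

\begin{proof}
For $r<m$, set $\epsilon_r:=2$ if $|N_r|\geq3$, and $\epsilon_r:=1$ if $|N_r|=2$.

(i) Given nodes $i<j$, the real interval $[i,j]$ is the union of its maximal subintervals of the form $[t2^r,(t+1)2^r]$, with $t$ and $r$ nonnegative integers. They do not overlap, and there are at most two of each length. The endpoints of each one form an edge of some $D_r$ with $r<m$. Hence, $\norm{x_j-x_i}^2$ is at most $2m$ times the sum of the squared increments of $\bx$ along these edges. Nonoverlapping intervals $[i,j]$ use different edges, which proves the first inequality. The second one follows from \eqref{levels}, because $\delta^T\bx=\sum_{r<m}\epsilon_r(x_{2^r}-x_{\ell_r})$.

(ii) Let $\pi_r(i)$ be the largest element of $N_r$ not exceeding $i$, or $2^r$ if there is none. Then $\pi_0(i)=i$, $\pi_m(i)=2^m$ and $\pi_{r+1}\circ\pi_r=\pi_{r+1}$. By telescoping,
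\[
\ip{\bu}{\ba}=\sum_{r<m}\ \sum_{j\in N_r\setminus N_{r+1}}\Big\langle u_j-u_{\pi_{r+1}(j)},\sum_{i\in\pi_r^{-1}(j)}a_i\Big\rangle.
\]
For fixed $r$, the pairs $\{j,\pi_{r+1}(j)\}$ are distinct edges of $D_r$, and the sets $\pi_r^{-1}(j)$ are disjoint intervals. The sum over $j$ is thus at most $|\bu|_r\Sigma(\ba)$, and we apply \eqref{levels}. The bound on $\norm{\bu}_\infty$ is the case in which $\ba$ has a single nonzero component.

(iii) Write $\omega(i,j):=\ip{u_i}{x_j}-\ip{u_j}{x_i}$. Let $\Omega_r$ be the sum of $\omega$ along the closed walk that visits $N_r$ in increasing order and returns from $\ell_r$ to $2^r$. Since $\omega$ is antisymmetric, $\Omega_r=0$ whenever $|N_r|\leq2$. From $B=\Lap(D)+\Adj(D)-\Adj(D)^T$ we obtain
\begin{equation}\label{areas}
\ip{\bu}{B\bx}=\ip{\bu}{\Lap(D)\bx}+\sum_{r<m}\Omega_r+\sum_{r<m}\epsilon_r\,\omega(2^r,\ell_r).
\end{equation}
The first term is at most $|\bu|_D|\bx|_D$. As $\omega(i,j)=\ip{u_i}{x_j-x_i}-\ip{u_j-u_i}{x_i}$, the last one is at most $2\sqrt m(\norm{\bu}_\infty|\bx|_D+\norm{\bx}_\infty|\bu|_D)$, by \eqref{levels}.

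It remains to estimate $\Omega_r$. If $|N_r|\geq3$, the nodes of $N_{r+1}$ cut the closed walk on $N_r$ into arcs $k_0,\ldots,k_p$ with $p\in\{2,3\}$. Let $\xi_t:=u_{k_t}-u_{k_{t-1}}$ and $\eta_t:=x_{k_t}-x_{k_{t-1}}$. The contribution of such an arc to $\Omega_r-\Omega_{r+1}$ is
\[
\sum_{t=1}^p\omega(k_{t-1},k_t)-\omega(k_0,k_p)=\sum_{t<t'}\big(\ip{\xi_t}{\eta_{t'}}-\ip{\xi_{t'}}{\eta_t}\big).
\]
Since $p\leq3$, its absolute value is at most $2(\sum_t\norm{\xi_t}^2)^{1/2}(\sum_t\norm{\eta_t}^2)^{1/2}$. The arcs partition the edges of $D_r$, so $|\Omega_r-\Omega_{r+1}|\leq2|\bu|_r|\bx|_r$. This also holds trivially if $|N_r|=2$. Using $\Omega_m=0$ and \eqref{levels}, we get $|\Omega_r|\leq2|\bu|_D|\bx|_D$ for every $r$. Therefore, the first two terms in \eqref{areas} add up to at most $(2m+1)|\bu|_D|\bx|_D\leq3m|\bu|_D|\bx|_D$.
\end{proof}

\section{The dyadic algorithm applied to subspaces}\label{sec:subspaces}

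We first describe the family of methods for the general problem \eqref{problem}. A \emph{graph-based method} is given by a graph $G$, a stepsize $\gamma>0$ and a full-rank matrix $Z\in\R^{n\times(n-1)}$ such that $\Lap(G)-ZZ^T$ is positive semidefinite. In particular,
\begin{equation}\label{Zprop}
\norm{Z^T\bx}\leq|\bx|_G,\qquad\ker Z^T=\{\one z\mid z\in\Hi\},\qquad\ran Z=\{\bx\mid\one^T\bx=0\}.
\end{equation}
Its fixed-point map $\T:\Hi^{n-1}\to\Hi^{n-1}$ is
\begin{equation}\label{method}
\T\bv:=\bv-Z^T\bx,\quad\text{where }x_i:=\Big(\Id+\frac{\gamma}{d_i}A_i\Big)^{-1}\Big(\frac2{d_i}\sum_{j<i}w_{ji}x_j+\frac1{d_i}(Z\bv)_i\Big).
\end{equation}
We call $\bx$ the \emph{shadow} of $\bv$, and we write $\T_\theta:=\theta\T+(1-\theta)\Id$. The methods of \cite{BCN} correspond to an unweighted $G$ and $ZZ^T=\Lap(G')$, for a connected spanning subgraph $G'$.

The \emph{dyadic algorithm} is the method with $G=D$ and $ZZ^T=\Lap(D)$. We denote by $\D^\sigma$ its map with stepsize $\sigma$. It belongs to the family of \cite{BCN}, so the convergence theory of that paper applies to it. In the variable $Z\bv$, one iteration costs $n$ resolvents and $O(n)$ vector operations.

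Let $\bm A:=A_1\times\cdots\times A_n$. The shadow $\bx$ of $\bv$ is characterized by
\begin{equation}\label{state}
Z\bv=B\bx+\gamma\ba\quad\text{with }(\bx,\ba)\in\gra\bm A.
\end{equation}
We denote by $\mathcal S:=\{(\one x^\star,\ba^\star)\in\gra\bm A\mid\one^T\ba^\star=0\}$ the set of primal-dual solutions of \eqref{problem}.

\begin{lemma}\label{lem:basic}
For every graph-based method, the following assertions hold:
\begin{enumerate}
\item Relation \eqref{state} is a homeomorphism between $\Hi^{n-1}$ and the set of pairs $(\bx,\ba)\in\gra\bm A$ with $\gamma\one^T\ba=\delta^T\bx$. It maps $\Fix\T$ onto $\mathcal S$.
\item $\T$ is firmly nonexpansive.
\item If $\bv$ has shadow $\bx$ and $\bv^\star\in\Fix\T$ has shadow $\one x^\star$, then
\[\sqrt W\min_i\norm{x_i-x^\star}\leq\norm{\bv-\bv^\star}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{Bprop} and \eqref{Zprop}, we have $B\bx+\gamma\ba\in\ran Z$ if and only if $\gamma\one^T\ba=\delta^T\bx$. The correspondence is continuous in both directions, because resolvents are Lipschitz and $Z$ has a left inverse. Moreover, $\T\bv=\bv$ if and only if $\bx$ is constant, and in this case $\delta^T\bx=0$.

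(ii) For two points $\bv,\bv'$ with shadows $\bx,\bx'$, monotonicity and \eqref{state} give
\[\ip{\bv-\bv'}{Z^T(\bx-\bx')}\geq|\bx-\bx'|_G^2\geq\norm{Z^T(\bx-\bx')}^2.\]
Hence $\Id-\T$ is firmly nonexpansive, and so is $\T$.

(iii) Choose $k$ with $c_k=W$, and let $\bu:=(x_1-x^\star,\ldots,x_k-x^\star,0,\ldots,0)$. By the monotonicity of $A_1,\ldots,A_k$, and since $B$ is lower triangular,
\[
|\bu|_G\norm{\bv-\bv^\star}\geq\ip{\bu}{Z(\bv-\bv^\star)}\geq\ip{\bu}{B(\bx-\one x^\star)}=\ip{\bu}{B\bu}=|\bu|_G^2.
\]
Therefore, $\norm{\bv-\bv^\star}^2\geq|\bu|_G^2\geq\sum_{i\leq k<j}w_{ij}\norm{x_i-x^\star}^2\geq W\min_i\norm{x_i-x^\star}^2$.
\end{proof}

In the rest of this section, $\Hi$ is a Euclidean space and $A_i$ is the normal cone of a linear subspace $U_i$. Then $\T$ is linear and does not depend on the stepsize, so we write $\D$ for $\D^\sigma$. The \emph{one-step contraction factor} of the relaxed map is
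\[q(\T_\theta):=\norm{\T_\theta-P_{\Fix\T}},\]
which is the norm of $\T_\theta$ on $(\Fix\T)^\perp$. Since $x_i\in U_i$ and $a_i\in U_i^\perp$ in \eqref{state}, we have $\ip{\bv}{Z^T\bx}=|\bx|_G^2$, and thus
\begin{equation}\label{energy}
\norm{\T_\theta\bv}^2=\norm{\bv}^2-2\theta|\bx|_G^2+\theta^2\norm{Z^T\bx}^2.
\end{equation}
If $ZZ^T=\Lap(G)$, the case $\theta=2$ says that $\T$ is iso-averaged, as proved for unweighted graphs in \cite[Theorem~3.2]{AL}. Then $\T$ is normal, $q(\T_\theta)$ is the optimal linear rate of $\T_\theta$ for $\theta\in(0,2)$, and this rate is smallest at $\theta=1$ \cite[Proposition~2.5 and Theorem~2.8]{AL}.

Let $U:=\bigcap_iU_i$ and $\mathcal U_0:=\prod_i(U_i\cap U^\perp)$. As $\mathcal U_0$ contains no nonzero constant tuple, $V$ is a norm on it, and the next definition makes sense.

\begin{definition}
The \emph{variation sine} of $(U_1,\ldots,U_n)$ is the largest $s\in(0,1]$ such that $s\norm{\bx}_\infty\leq V(\bx)$ for all $\bx\in\mathcal U_0$.
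\end{definition}

For $n=2$, this is the sine of the Friedrichs angle. The following lemma gives the two estimates that we use to bound rates.

\begin{lemma}\label{lem:linear}
Let $\T$ be the map of a graph-based method applied to $U_1,\ldots,U_n$.
\begin{enumerate}
\item Let $\bx\in\mathcal U_0$ have no zero component, and let $\lambda:=|\bx|_G^2/(W\min_i\norm{x_i}^2)$. Then $\kappa(\T)^{-2}\leq\lambda$ and $1-q(\T_\theta)^2\leq4\lambda$ for all $\theta\in(0,2)$.
\item Suppose that $ZZ^T=\Lap(G)$, and let $K\geq1$ satisfy $\ip{\bu}{B\bx}\leq K|\bu|_G|\bx|_G$ for all shadows $\bu$ and $\bx$. Then $\kappa(\T)\leq K$ and $1-q(\T)^2\geq K^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\delta^T\bx\in U^\perp=U_1^\perp+\cdots+U_n^\perp$. By Lemma~\ref{lem:basic}(i), $\bx$ is the shadow of some $\bv$. The point $\bar\bv:=\bv-P_{\Fix\T}\bv\in(\Fix\T)^\perp$ has shadow $\bx-\one x^\star$ for some $x^\star\in U$. Since $\norm{x_i-x^\star}\geq\norm{x_i}$, Lemma~\ref{lem:basic}(iii) shows that $\bar\bv\neq0$ and $|\bx|_G^2\leq\lambda\norm{\bar\bv}^2$. Now \eqref{Zprop} gives $\norm{\bar\bv-\T\bar\bv}^2\leq\lambda\norm{\bar\bv}^2$, and \eqref{energy} gives $\norm{\T_\theta\bar\bv}^2\geq(1-4\lambda)\norm{\bar\bv}^2$.

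(ii) Let $\bv\in(\Fix\T)^\perp$ have shadow $\bx$. By normality, $(\Fix\T)^\perp=\ran(\Id-\T)$, so $\bv=Z^T\bu$ for some shadow $\bu$. As $u_i\in U_i$, we deduce from \eqref{state} that
\[\norm{\bv}^2=\ip{\bu}{Z\bv}=\ip{\bu}{B\bx}\leq K|\bu|_G|\bx|_G=K\norm{\bv}\,\norm{\bv-\T\bv}.\]
Thus $\kappa(\T)\leq K$. By \eqref{energy}, $\norm{\T\bv}^2=\norm{\bv}^2-\norm{\bv-\T\bv}^2\leq(1-K^{-2})\norm{\bv}^2$.
\end{proof}

\begin{theorem}\label{thm:subspaces}
Let $U_1,\ldots,U_n$ be subspaces of a Euclidean space with variation sine $s$. For every graph-based method and every $\theta\in(0,2)$,
\[
1-q(\T_\theta)^2\leq9s^2,\qquad\text{while}\qquad1-q(\D)^2\geq\frac{s^2}{81m^2}.
\]
In particular, $1-q(\T_\theta)^2\leq729m^2\big(1-q(\D)^2\big)$.
\end{theorem}

\begin{proof}
The first inequality is trivial if $s\geq1/3$. Otherwise, by compactness, there is $\bx\in\mathcal U_0$ with $\norm{\bx}_\infty=1$ and $V(\bx)=s$. Then $\min_i\norm{x_i}\geq1-s>2/3$, and Proposition~\ref{prop:any}(i) gives $|\bx|_G^2\leq Ws^2$. We can thus apply Lemma~\ref{lem:linear}(i) with $\lambda\leq9s^2/4$.

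Consider now the dyadic algorithm. Given a shadow $\bx$, let $\tilde\bx:=\bx-\one P_Ux_1$. Write $\tilde\bx=\bx'+\bx''$, with $\bx'\in U^n$ and $\bx''\in\mathcal U_0$. Since $x_1'=0$, Proposition~\ref{prop:dyadic}(i) yields
\[
\norm{\tilde\bx}_\infty^2\leq V(\bx')^2+\frac{V(\bx'')^2}{s^2}\leq\frac{2m}{s^2}\big(|\bx'|_D^2+|\bx''|_D^2\big)=\frac{2m}{s^2}|\bx|_D^2.
\]
If $\bu$ and $\bx$ are shadows, then $\delta^T\bu,\delta^T\bx\in U^\perp$ by Lemma~\ref{lem:basic}(i). Hence \eqref{Bprop} implies that $\ip{\bu}{B\bx}=\ip{\tilde\bu}{B\tilde\bx}$. By Proposition~\ref{prop:dyadic}(iii),
\[
\ip{\bu}{B\bx}\leq\Big(3m+\frac{4\sqrt2\,m}{s}\Big)|\bu|_D|\bx|_D\leq\frac{9m}{s}|\bu|_D|\bx|_D,
\]
and Lemma~\ref{lem:linear}(ii) completes the proof.
\end{proof}

\begin{remark}
When $G=G'$, Theorem~\ref{thm:subspaces} compares optimal linear rates. When $G\neq G'$, the map $\T$ need not be normal \cite{AL}, so its asymptotic rate may be smaller than $q(\T_\theta)$, and the theorem only concerns one step. Corollary~\ref{cor:iterations} below gives a comparison over many steps that includes this case.
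\end{remark}

\section{The dyadic algorithm applied to monotone inclusions}\label{sec:monotone}

We return to arbitrary maximally monotone operators on a Hilbert space. The role of $1/s$ is now played by a primal-dual error bound in which no graph appears.

\begin{definition}
For $\sigma>0$, let $\nu_\sigma\in[1,\infty]$ be the infimum of all $\nu\geq1$ with the following property: for every $(\bx,\ba)\in\gra\bm A$, there is $(\one x^\star,\ba^\star)\in\mathcal S$ such that
\begin{equation}\label{intrinsic}
\max\big\{\norm{\bx-\one x^\star}_\infty,\ \sigma\Sigma(\ba-\ba^\star)\big\}\leq\nu\big(V(\bx)+\sigma\norm{\one^T\ba}\big).
\end{equation}
\end{definition}

Nonlinear problems often satisfy only local error bounds. Given $\bar{\bm z}\in\mathcal S$, we define $\nu_\sigma(\bar{\bm z})$ by requiring \eqref{intrinsic} only for pairs in some neighborhood of $\bar{\bm z}$. Likewise, $\kappa(\T,\bar{\bm z})$ is defined by requiring \eqref{EB} only in some neighborhood of the fixed point associated with $\bar{\bm z}$. The latter constant is finite, for instance, for polyhedral operators on Euclidean spaces \cite{robinson}.

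The main obstacle in passing from \eqref{EB} to \eqref{intrinsic} is that a method only sees the pairs that satisfy the linear constraint in Lemma~\ref{lem:basic}(i), and this constraint depends on the graph. The next lemma moves any pair along $\gra\bm A$ until the constraint holds, with constants that depend neither on $n$ nor on the operators.

\begin{lemma}\label{lem:correction}
Let $G$ be a graph with $\mu=1$. Let $(\bx,\ba)\in\gra\bm A$ and $\zeta:=\one^T\ba-\delta^T\bx$. Then there is $(\bx+\bh,\ba+\bb)\in\gra\bm A$ such that $\one^T(\ba+\bb)=\delta^T(\bx+\bh)$ and
\[
V(\bh)\leq4\norm\zeta,\qquad\norm{\bh}_\infty\leq20\norm\zeta,\qquad\Sigma(\bb)\leq45\norm\zeta.
\]
\end{lemma}

\begin{proof}
Choose $\varphi\in\R^n$ with $V(\varphi)\leq1$ and $\delta^T\varphi=1$. After adding a constant, we may assume that $0\leq\varphi_i\leq1$ for all $i$ and that $\varphi_p=0$ for some $p$. The function $f:=\frac12V^2$ is convex and continuous. Since $V$ is a seminorm, every $\bg\in\partial f(\bh)$ satisfies
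\begin{equation}\label{subgrad}
\ip{\bg}{\bh}=V(\bh)^2\quad\text{and}\quad|\ip{\bg}{\bu}|\leq V(\bh)V(\bu)\text{ for all }\bu.
\end{equation}
In particular, $\one^T\bg=0$. Consider the operator
\[
\mathcal M(\bh):=\bm A(\bx+\bh)-\ba+\partial f(\bh)+\delta h_p+e_p(\zeta-\delta^T\bh).
\]
The linear map $\bh\mapsto\delta h_p-e_p\delta^T\bh$ is bounded and skew-adjoint, and $\partial f$ has full domain. Thus, $\mathcal M$ is maximally monotone by the sum theorem \cite[Corollary~25.5]{BC}. We will take for $\bh$ a zero of $\mathcal M$.

We start with an a priori estimate. Suppose that $0\in\mathcal M(\bh)+\varepsilon\bh$ for some $\varepsilon\geq0$; that is,
\begin{equation}\label{aux}
0=\bb+\bg+\delta h_p+e_p(\zeta-\delta^T\bh)+\varepsilon\bh,
\end{equation}
with $\ba+\bb\in\bm A(\bx+\bh)$ and $\bg\in\partial f(\bh)$. Monotonicity gives $\ip{b_i}{h_i}\geq0$ for each $i$. Let $\alpha:=\norm{h_p}$ and $\beta:=V(\bh)$. Taking the inner product of \eqref{aux} with $\bh$, we obtain
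\begin{equation}\label{test1}
\beta^2\leq\alpha\norm\zeta.
\end{equation}
Next, we take the inner product with $\varphi\odot\bh$. Since $\varphi\geq0$ and $\varphi_p=0$,
\[
\ip{\bg}{\varphi\odot\bh}+\ip{\delta^T(\varphi\odot\bh)}{h_p}\leq0.
\]
Write $\varphi\odot\bh=\varphi h_p+\bm y$, where $\bm y:=\varphi\odot(\bh-\one h_p)$. By \eqref{product}, $V(\bm y)\leq2\beta$, so $V(\varphi\odot\bh)\leq\alpha+2\beta$. Moreover, $\delta^T(\varphi\odot\bh)=h_p+\delta^T\bm y$, and $\norm{\delta^T\bm y}\leq2\beta$ by Proposition~\ref{prop:any}(ii). Together with \eqref{subgrad}, these bounds give
\[\alpha^2-2\alpha\beta\leq\beta(\alpha+2\beta),\]
which forces $\alpha\leq4\beta$. Combining this with \eqref{test1}, we arrive at
\begin{equation}\label{apriori}
\beta\leq4\norm\zeta,\qquad\alpha\leq16\norm\zeta,\qquad\norm{\bh}_\infty\leq\alpha+\beta\leq20\norm\zeta.
\end{equation}

By Minty's theorem, for each $\varepsilon>0$ there is $\bh^\varepsilon$ with $-\varepsilon\bh^\varepsilon\in\mathcal M(\bh^\varepsilon)$. By \eqref{apriori}, these points are bounded, so they converge weakly to some $\bh$ along a sequence $\varepsilon\to0$, while $\varepsilon\bh^\varepsilon\to0$ strongly. The graph of a maximally monotone operator is sequentially weak-strong closed, and hence $0\in\mathcal M(\bh)$.

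For this $\bh$, equation \eqref{aux} holds with $\varepsilon=0$, and so does \eqref{apriori}. Adding up the components of \eqref{aux} gives $\one^T\bb+\zeta-\delta^T\bh=0$, which is the required constraint. Finally, \eqref{subgrad}, \eqref{aux} and Proposition~\ref{prop:any}(ii) show that, for all $\bu$,
\[
\ip{\bu}{\bb}\leq(\beta+\alpha)V(\bu)+(\norm\zeta+\beta)\norm{\bu}_\infty\leq\big(20V(\bu)+5\norm{\bu}_\infty\big)\norm\zeta.
\]
Thus $\Sigma(\bb)\leq45\norm\zeta$, by Lemma~\ref{lem:dual}.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $A_1,\ldots,A_n$ be maximally monotone operators on a real Hilbert space such that \eqref{problem} has a solution. Let $\T$ be the map of any graph-based method $(G,Z,\gamma)$, and set $\sigma:=\gamma/\mu$. Then:
\begin{enumerate}
\item $\nu_\sigma\leq150\,\kappa(\T)$.
\item $\kappa(\D^\sigma)\leq16m\,\nu_\sigma$.
\end{enumerate}
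Consequently,
\[\kappa(\D^\sigma)\leq2400\,\lfloor\log_2n\rfloor\,\kappa(\T).\]
The same inequalities hold for the local constants at every $\bar{\bm z}\in\mathcal S$.
\end{theorem}

\begin{proof}
(i) Replacing $(w,Z,\gamma)$ by $(w/\mu,Z/\sqrt\mu,\gamma/\mu)$ turns $\T$ into $\bv\mapsto\T(\sqrt\mu\,\bv)/\sqrt\mu$, which has the same condition numbers. After also replacing $\bm A$ by $\sigma\bm A$, we may assume that $\mu=\gamma=\sigma=1$. Then $W\leq1$.

Let $\kappa\geq1$ satisfy \eqref{EB}. Take $(\bx,\ba)\in\gra\bm A$ and let $\rho:=V(\bx)+\norm{\one^T\ba}$. Let $(\bx',\ba'):=(\bx+\bh,\ba+\bb)$ be the pair given by Lemma~\ref{lem:correction}. Since $\norm\zeta\leq\rho$, we have $V(\bx')\leq5\rho$. By Lemma~\ref{lem:basic}(i), this pair corresponds to a point $\bv'$, and Proposition~\ref{prop:any}(i) gives
\[\norm{\bv'-\T\bv'}\leq|\bx'|_G\leq5\sqrt W\rho.\]
Let $\bv^\star$ be the projection of $\bv'$ onto the closed convex set $\Fix\T$, and let $(\one x^\star,\ba^\star)\in\mathcal S$ be the associated pair. Then $\norm{\bv'-\bv^\star}\leq5\kappa\sqrt W\rho$, so Lemma~\ref{lem:basic}(iii) yields $\min_i\norm{x_i'-x^\star}\leq5\kappa\rho$. Therefore,
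\[
\norm{\bx'-\one x^\star}_\infty\leq5\kappa\rho+V(\bx')\leq10\kappa\rho\qquad\text{and}\qquad\norm{\bx-\one x^\star}_\infty\leq30\kappa\rho.
\]
For the dual variable, \eqref{state} gives
\[\ba-\ba^\star=Z(\bv'-\bv^\star)-B(\bx'-\one x^\star)-\bb.\]
For every $\bu$, we have $\ip{\bu}{Z(\bv'-\bv^\star)}\leq\sqrt WV(\bu)\norm{\bv'-\bv^\star}\leq5\kappa\rho V(\bu)$. We apply Lemma~\ref{lem:dual} to the first term, Proposition~\ref{prop:any}(iii) to the second and Lemma~\ref{lem:correction} to the third, and obtain
\[
\Sigma(\ba-\ba^\star)\leq10\kappa\rho+(60\kappa\rho+35\rho)+45\rho\leq150\kappa\rho.
\]
This proves \eqref{intrinsic} with $\nu=150\kappa$.

(ii) We may again assume that $\sigma=1$. Now $Z$, $B$ and $\delta$ refer to the dyadic algorithm. Let $\nu\geq1$ satisfy \eqref{intrinsic}. Take $\bv$, with associated pair $(\bx,\ba)$, and let $\rho:=\norm{\bv-\D^\sigma\bv}=|\bx|_D$. Since $\one^T\ba=\delta^T\bx$, Proposition~\ref{prop:dyadic}(i) and \eqref{intrinsic} provide $(\one x^\star,\ba^\star)\in\mathcal S$ such that
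\[
\max\big\{\norm{\bx-\one x^\star}_\infty,\Sigma(\ba-\ba^\star)\big\}\leq\eta:=(2+\sqrt2)\sqrt m\,\nu\rho.
\]
Let $\bv^\star$ be the corresponding fixed point of $\D^\sigma$. As $Z^T$ is onto and vanishes on constant tuples, we can write $\bv-\bv^\star=Z^T\bu$ with $u_{2^m}=0$. Then $|\bu|_D=\norm{\bv-\bv^\star}$, and parts (ii) and (iii) of Proposition~\ref{prop:dyadic} give
\begin{align*}
\norm{\bv-\bv^\star}^2&=\ip{\bu}{B(\bx-\one x^\star)}+\ip{\bu}{\ba-\ba^\star}\\
&\leq\big(3m\rho+2m\rho+2\sqrt m\,\eta+\sqrt m\,\eta\big)|\bu|_D\leq16m\nu\rho\,\norm{\bv-\bv^\star}.
\end{align*}
Hence $\dist(\bv,\Fix\D^\sigma)\leq16m\nu\rho$.

It remains to consider the local constants. In (i), we used \eqref{EB} only at $\bv'$. If $(\bx,\ba)\to\bar{\bm z}$, then $\rho\to0$ and $(\bx',\ba')\to\bar{\bm z}$, so $\bv'$ tends to the fixed point associated with $\bar{\bm z}$. In (ii), we used \eqref{intrinsic} only at the pair of $\bv$, which tends to $\bar{\bm z}$ when $\bv$ tends to the associated fixed point. Both arguments therefore apply locally.
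\end{proof}

To compare iteration counts, we allow the competing method to use any sequence with
\begin{equation}\label{mann}
\bv^{k+1}\in\conv\big\{\bv^j,\ (2\T-\Id)\bv^j\mid0\leq j\leq k\big\}.
\end{equation}
This includes relaxation parameters $\theta_k\in[0,2]$, averaging, Halpern's anchoring and restarts. All of them may be chosen with full knowledge of the problem and the starting point.

\begin{corollary}\label{cor:iterations}
In the setting of Theorem~\ref{thm:main}, let $N\geq1$ be an integer. Suppose that, from every $\bv^0$, some sequence \eqref{mann} satisfies $\dist(\bv^N,\Fix\T)\leq\frac12\dist(\bv^0,\Fix\T)$. Then, from every $\bm y^0$, the anchored dyadic iteration
\[
\bm y^{k+1}:=\frac1{k+2}\bm y^0+\frac{k+1}{k+2}(2\D^\sigma-\Id)\bm y^k
\]
satisfies $\dist(\bm y^k,\Fix\D^\sigma)\leq\frac12\dist(\bm y^0,\Fix\D^\sigma)$ for all $k\geq19200\,mN$.
\end{corollary}

\begin{proof}
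Since $2\T-\Id$ is nonexpansive, induction on \eqref{mann} gives $\norm{\bv^k-\bv^0}\leq2k\norm{\bv^0-\T\bv^0}$. Hence $\frac12\dist(\bv^0,\Fix\T)\leq2N\norm{\bv^0-\T\bv^0}$, so $\kappa(\T)\leq4N$ and $\kappa(\D^\sigma)\leq9600\,mN$. Lieder's bound for Halpern's iteration \cite[Theorem~2.1]{lieder}, applied to the nonexpansive map $2\D^\sigma-\Id$, states that
\[\norm{\bm y^k-\D^\sigma\bm y^k}\leq\frac{\dist(\bm y^0,\Fix\D^\sigma)}{k+1}.\]
The result follows from \eqref{EB}.
\end{proof}

\begin{remark}
\begin{enumerate}[wide,labelindent=0pt,itemsep=0pt]
\item Restarting the anchored iteration, a standard device (see, e.g., \cite{parkryu}), turns Corollary~\ref{cor:iterations} into a linear rate.
\item The factor $\mu$ depends only on the competing graph, and $W\leq\mu\leq\frac12\sum_i|\delta_i|$. In particular, $\mu=W$ when the sequence of cuts is unimodal. Up to the factor $O(\log n)$, minimizing the condition number over all graphs, weights and subgraphs thus reduces to choosing one stepsize. For convex feasibility problems there is nothing to choose, because $\D^\sigma$ does not depend on $\sigma$.
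\item The labeling of the operators is arbitrary. Hence, the comparisons remain valid if both sides are optimized over the order.
\item We count resolvent evaluations, and not parallel time. Also, the numerical constants are crude. The results describe the growth in $n$ and do not rank the algorithms in the range $n\leq12$ tested in \cite{numerical}.
\end{enumerate}
\end{remark}

\section{Necessity of the logarithmic factor}\label{sec:sharp}

The loss of any fixed graph already appears when only two constraints are active. For $j<n$ and $\varepsilon\in(0,1]$, let $\mathcal P(j,\varepsilon)$ be the feasibility problem in $\R^2$ given by
\[U_j:=\spa\{(1,\varepsilon)\},\qquad U_n:=\spa\{(1,0)\},\qquad U_i:=\R^2\text{ for }i\notin\{j,n\}.\]
For a graph $G$, let $R_j:=(e_j-e_n)^T\Lap(G)^\dagger(e_j-e_n)$ be the \emph{effective resistance} between $j$ and $n$, where $\dagger$ denotes the pseudoinverse. Let $H_j$ be the unweighted graph with edge set $\{(i,i+1)\mid i<n\}\cup\{(1,n),(j,n)\}$. We denote by $\T^{H_j}$ the map of the method with graph $H_j$ and $ZZ^T=\Lap(H_j)$.

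\begin{lemma}\label{lem:lines}
On the problem $\mathcal P(j,\varepsilon)$, the following assertions hold:
\begin{enumerate}
\item Every graph-based method satisfies $\kappa(\T)^2\geq WR_j/\varepsilon^2$ and $1-q(\T_\theta)^2\leq4\varepsilon^2/(WR_j)$ for all $\theta\in(0,2)$.
\item If $\varepsilon$ is small enough, depending only on $n$, then $\kappa(\T^{H_j})\leq7/\varepsilon$ and $1-q(\T^{H_j})^2\geq\varepsilon^2/49$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Adding a constant to $\Lap(G)^\dagger(e_j-e_n)/R_j$, we obtain $\psi\in\R^n$ with $\psi_j=1$, $\psi_n=0$ and $|\psi|_G^2=1/R_j$. Let $x_i:=(1,\varepsilon\psi_i)$. Since $U=\{0\}$, we have $\bx\in\mathcal U_0$. Moreover, $\norm{x_i}\geq1$ and $|\bx|_G^2=\varepsilon^2/R_j$, so Lemma~\ref{lem:linear}(i) applies.

(ii) Let $B$ and $\delta$ be those of $H:=H_j$, and let $\bu$ and $\bx$ be shadows. The contribution of the edges $(i,i+1)$ to $\delta^T\bx$ telescopes to $x_1-x_n$. Thus, $\delta^T\bx$ is a sum of at most three increments along edges of $H$, and $\norm{\delta^T\bx}\leq3|\bx|_H$. As $x_j\in U_j$ and $x_n\in U_n$,
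\[\frac{\varepsilon}{\sqrt{1+\varepsilon^2}}\norm{x_n}\leq\norm{x_j-x_n}\leq|\bx|_H.\]
The same bounds hold for $\bu$. By \eqref{Bprop},
\[
\ip{\bu}{B\bx}=\ip{\bu-\one u_n}{B(\bx-\one x_n)}+\ip{\delta^T\bu}{x_n}-\ip{u_n}{\delta^T\bx}.
\]
The seminorm $|\cdot|_H$ is a norm on the tuples whose last component is zero. Hence, the first term is at most $C_n|\bu|_H|\bx|_H$, with $C_n$ depending only on $n$. For small $\varepsilon$ we have $C_n+6\sqrt{1+\varepsilon^2}/\varepsilon\leq7/\varepsilon$, and we apply Lemma~\ref{lem:linear}(ii) with $K=7/\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every graph-based method on $n$ nodes, there are $j<n$ and $\varepsilon>0$ such that, on the problem $\mathcal P(j,\varepsilon)$ and for all stepsizes and all $\theta\in(0,2)$,
\[
\kappa(\T)\geq\frac{\ln n}{22}\,\kappa(\T^{H_j})\qquad\text{and}\qquad1-q(\T^{H_j})^2\geq\Big(\frac{\ln n}{44}\Big)^2\big(1-q(\T_\theta)^2\big).
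\]
Therefore, no other choice of $(G,Z)$ in place of the dyadic one improves the order $\log n$ in Theorem~\ref{thm:main} or the order $\log^2n$ in Theorem~\ref{thm:subspaces}.
\end{theorem}

\begin{proof}
Let $R:=\max_{j<n}R_j$. By Lemma~\ref{lem:lines}, and since $7\pi<22$, it suffices to prove that
\begin{equation}\label{WR}
\sqrt{WR}\geq\frac{\ln n}{\pi}.
\end{equation}
Let $L:=\Lap(G)$ and $N:=n-1$. For $j,k\in\{1,\ldots,N\}$, set
\[y_k:=L^{1/2}(e_1+\cdots+e_k)\qquad\text{and}\qquad z_j:=(L^\dagger)^{1/2}(e_j-e_n).\]
Then $\norm{y_k}^2=c_k\leq W$ and $\norm{z_j}^2=R_j\leq R$. Moreover, $\ip{y_k}{z_j}$ equals $1$ if $j\leq k$, and $0$ otherwise. The numbers $1/(t+\frac12)$, $t\in\mathbb Z$, are the Fourier coefficients of the function $\tau\mapsto\pi\exp(\mathrm i(\pi-\tau)/2)$ on $(0,2\pi)$, which has modulus $\pi$. Hence, the matrix with entries $1/(k-j+\frac12)$ has norm at most $\pi$, and
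\[
\pi N\sqrt{WR}\geq\sum_{j,k=1}^N\frac{\ip{y_k}{z_j}}{k-j+\frac12}=\sum_{t=0}^{N-1}\frac{N-t}{t+\frac12}\geq N\Big(\sum_{t=0}^{N-1}\frac1{t+\frac12}-1\Big)\geq N\sum_{t=1}^N\frac1t\geq N\ln n.
\]
This proves \eqref{WR}.
\end{proof}

We finish with two examples. The first shows that the usual graphs are far from this bound, and the second explains why the weights are required to be nonnegative.

\begin{example}[The usual graphs lose a power of $n$]\label{ex:classical}
Let $j:=\lfloor n/2\rfloor$. The width and the effective resistance of the usual graphs are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
$G$ & $W$ & $R_j$\\
\hline
sequential & $1$ & $\lceil n/2\rceil$\\
ring ($n\geq3$) & $2$ & $\lfloor n^2/4\rfloor/n$\\
parallel up or parallel down (stars) & $n-1$ & $1$ or $2$\\
complete & $\lfloor n^2/4\rfloor$ & $2/n$\\
\hline
\end{tabular}
\end{center}
In all cases $WR_j\geq n/3$. By Lemma~\ref{lem:lines}(i), on $\mathcal P(j,\varepsilon)$ these graphs satisfy
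\[\kappa(\T)\geq\frac{\sqrt{n/3}}{\varepsilon}\qquad\text{and}\qquad1-q(\T_\theta)^2\leq\frac{12\varepsilon^2}{n},\]
for every subgraph $G'$ and every $\theta\in(0,2)$. This covers the sequential, complete, parallel up, parallel down, Malitsky--Tam and generalized Ryu algorithms. For small $\varepsilon$, they lose factors of order at least $\sqrt n$ and $n$ with respect to $H_j$.

On the other hand, every $\bx\in\mathcal U_0$ satisfies $\norm{\bx}_\infty\leq\norm{x_n}+V(\bx)\leq3V(\bx)/\varepsilon$, so $s\geq\varepsilon/3$. Theorem~\ref{thm:subspaces} then gives $1-q(\D)^2\geq\varepsilon^2/(729m^2)$. On this problem, the contraction gap of the dyadic algorithm is thus larger than that of all six algorithms by a factor of order at least $n/\log^2n$.
\end{example}

\begin{example}[Negative weights]
Matrix frameworks such as that of \cite{BB} allow $\Lap(G)$ to be replaced by positive semidefinite matrices with some positive off-diagonal entries. Proposition~\ref{prop:any}(i) fails for such matrices. Indeed, let $n$ be even, $\psi_i:=(-1)^i$ and $L:=\psi\psi^T$. Then $L\one=0$, and all the cuts $(e_1+\cdots+e_k)^TL(e_1+\cdots+e_k)$ are at most $1$. However, $\psi^TL\psi=n^2$, while $V(\psi)^2=4(n-1)$. For $n\geq4$, the failure persists after adding a small multiple of the Laplacian of a graph, which makes the rank equal to $n-1$. Our results allow arbitrary signs in $ZZ^T$, but they make no claim about methods with negative weights $w_{ij}$.
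\end{example}

\end{document}
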